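# Free-Lunch Learning Characterizes Distributed Memory

Claude

*Autonomous unpublished manuscript*

Relearning part of a forgotten body of knowledge can bring back the rest. Stone and Jupp (2007) proved that this effect, *free-lunch learning* (FLL), occurs in linear networks, and they proposed that no distributed memory can avoid it. We determine when this proposal is true, for any architecture and any storage rule. Forgetting is modeled by gaussian weight noise, and recall and relearning are statistically optimal. We prove that (1) every distributed memory with $n$ binary synapses shows FLL at some level of forgetting, and at fixed load, relearning $n_2$ associations gives recovery at least of order $n_2/n$ per association; (2) conversely, a memory that stores binary targets exactly and shows FLL must be distributed; and (3) with real-valued synapses, FLL can be avoided only by making the representations of different associations almost orthogonal. The lower bounds also hold for the initial rate of recovery under the delta rule.

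## 1 Introduction

People who relearn some of a set of forgotten associations can improve on the others without practicing them (Stone, Hunkin, & Hornby, 2001). Damaged neural networks behave similarly (Hinton & Sejnowski, 1986; Hinton & Plaut, 1987; Atkins & Murre, 1998). The effect has been used to test distributed models of human memory (Atkins, 2001), and the same protocol is now used to test whether facts have been removed from language models (Deeb & Roger, 2024).

Stone and Jupp (2007) analyzed a linear network with $n$ weights and isotropic inputs. They showed that relearning $n_2$ associations reduces the error on each remaining association by an expected amount proportional to $n_2/n$. Their central proposal went much further: FLL should follow from distributed storage itself, whatever the network. Later work has identified mechanisms that prevent or produce recovery in particular models (Stone & Jupp, 2008; Palit, Draye, Zucchet, Jin, & Schölkopf, 2026). We know of no lower bound on recovery that covers all nonlinear memories.

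Here we prove such a bound, together with a converse. For binary synapses at fixed load, the amount of FLL and the degree to which synapses are shared between associations control each other, uniformly in the size of the network.

**1.1 The Geometry of Shared Synapses.** Consider two independent, identically distributed weights that store the outputs $w_1+w_2$ and $w_1-w_2$. Both weights serve both associations, but along orthogonal directions. After noise has been added, let $v_j$ be the variance of $w_j$ given its noisy value. The two recall errors then have covariance $v_1-v_2$. If this is nonzero, correcting one error gives information about the other.

If the weights are gaussian, then $v_1=v_2$ always, and there is no FLL. If they are binary, then $v_j$ is random: a noisy weight that lands near zero is ambiguous, whereas one that lands far from zero is not. The storage rule cannot know which synapses will become ambiguous. It therefore cannot arrange for their contributions to cancel.

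In a general memory, the weights may be strongly dependent, and the direction in which a synapse influences recall may change abruptly with the noise. The main step of our analysis shows that if there is little FLL, these directions must change slowly. The failure of cancellation can then be detected over a short interval of noise levels.

## 2 Methods

A *memory* is a pair of random vectors $(d,w)$. The vector $d\in[-1,1]^k$ contains the targets of $k$ associations, and $w\in\mathbb R^n$ contains the weights after learning. Their joint distribution is arbitrary, and it incorporates the inputs, the architecture, and the storage rule. We assume that $w$ is bounded (the bound plays no role), that $\mathrm E\|w\|^2\le n$, and that the *load* $\alpha=k/n$ is at most 1. The synapses are *binary* if $w\in\{-1,1\}^n$. Storage is *exact* if $d$ is a function of $w$.

Forgetting adds independent gaussian noise of variance $1/t$ to each weight. We rescale the noisy weights by $t$ and write them as

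$$y(t)=tw+B(t),$$

where $B$ is an independent standard Brownian motion in $\mathbb R^n$. Thus, $t=0$ represents complete forgetting. Recall is the least-squares estimate $p(t)=\mathrm E[d\mid y(t)]$, with mean error $\mathcal E(t)=\mathrm E\|d-p(t)\|^2/k$.

The associations are split uniformly at random into subsets $A_1$ and $A_2$, of sizes $n_1,n_2\ge1$. Relearning supplies the targets in $A_2$, after which recall is $\mathrm E[d\mid y(t),d_{A_2}]$. Let $E_{pre}$ and $E_{post}$ be the summed squared errors on $A_1$ before and after relearning. The expected FLL per association, and its peak over levels of forgetting, are

$$\delta(t)=\mathrm E[E_{pre}-E_{post}]/n_1,\qquad \delta^*=\sup_{t\ge0}\delta(t).$$

This also describes the outputs of any network with $d=f(w)$, if its weights are restored by sampling from their conditional distribution. Sampling simply doubles both expected errors.

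The *influence* of synapse $j$ on association $i$ is $R_{ij}(t)=\partial p_i/\partial y_j$. The influences account for everything that is remembered, because (see equation A.1)

$$\mathcal E(0)-\mathcal E(L)=\frac1k\int_0^L\sum_{i,j}\mathrm E R_{ij}^2\,dt. \tag{2.1}$$

In a local representation, each synapse influences only one association. We therefore measure how distributed a memory is by removing the largest influence of each synapse from equation 2.1. What remains is the *sharing*,

$$D_L=\frac1k\int_0^L\sum_j\mathrm E\Big[\sum_iR_{ij}^2-\max_iR_{ij}^2\Big]dt. \tag{2.2}$$

Let $M^\circ$ denote a matrix $M$ with its diagonal set to zero, and let $\|M\|_1$ be the sum of its singular values. The failure of the gradients $\nabla p_i$ to be orthogonal is measured by the *crosstalk*,

$$X_L=\frac1k\int_0^L\mathrm E\|(RR^T)^\circ\|_1\,dt. \tag{2.3}$$

We write $D=D_\infty\in[0,1]$ and $X=X_\infty\in[0,2]$.

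## 3 Results

We state five theorems here and prove them in the appendixes. Throughout, $c>0$ is an absolute constant and $L\ge1$ is arbitrary.

**Theorem 1.** *Every memory with binary synapses satisfies*

$$\delta^*\ge c\,\frac{\alpha^2D_L^{14}}{L^2}\,\frac{n_2}{n} \tag{3.1}$$

*and, if $D>0$,*

$$\delta^*\ge c\,\frac{\alpha^2D^{14}}{\log^2(2/(\alpha D))}\,\frac{n_2}{n}. \tag{3.2}$$

Thus, when load and sharing are bounded away from zero, the $n_2/n$ law of the linear network is a lower bound for every network, up to a constant factor.

The sharing is large whenever no single synapse matters much. If $|R_{ij}|\le\varepsilon$ for $t\le L$, then equation 2.1 gives

$$D_L\ge\mathcal E(0)-\mathcal E(L)-L\varepsilon^2/\alpha.$$

A memory with binary synapses that retains something, and degrades gracefully in this sense, must therefore show FLL.

The order $n_2/n$ cannot be improved. Let $k=n$ independent uniform signs be stored in pairs, as $(w_1,w_2)=(d_1,d_1d_2)$ and so on. The first synapse of each pair influences both associations, so $D$ is a positive constant independent of $n$. An association benefits only if its partner is relearned, so $\delta^*\le n_2/(n-1)$.

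For independent synapses, the dependence on load disappears.

**Theorem 2.** *If the synapses are binary and mutually independent, then*

$$\delta^*\ge c\,\frac{D_L^{6}}{L^2}\,\frac{n_2}{n}. \tag{3.3}$$

Here the targets can be arbitrary functions of the weights, such as the outputs of a network of any depth.

Theorem 1 is false for real-valued synapses. Let $d$ be uniform on $\{-1,1\}^n$, and let $w=Od$, where $O$ is an orthogonal matrix with entries $\pm n^{-1/2}$. Then $|R_{ij}|\le n^{-1/2}$, so $D\to1$ as $n\to\infty$. Yet the targets are independent given $y(t)$, so $\delta^*=0$. The next theorem shows that orthogonality is the only way in which this can happen.

**Theorem 3.** *Every memory satisfies*

$$\delta^*\ge c\,\frac{\alpha X_L^{14}}{L^2}\,\frac{n_2}{n}. \tag{3.4}$$

These lower bounds have a converse.

**Theorem 4.** *Every memory satisfies $X_L\le4\sqrt{D_L}$. If $d\in\{-1,1\}^k$, then*

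$$\delta^*\le\frac{2k}{n_1}\left(X_L^{1/3}+\mathcal E(L)^{1/2}\right). \tag{3.5}$$

*If storage is also exact, then $\delta^*\le(2k/n_1)X^{1/3}\le(4k/n_1)D^{1/6}$.*

**Corollary.** *Consider a sequence of memories that store binary targets exactly, with $n_1/n$ and $n_2/n$ bounded away from zero.*

*(i) If the synapses are binary, then $\delta^*\to0$, $D\to0$, and $X\to0$ are equivalent.*

*(ii) If the synapses are real-valued, and $\mathcal E(L)\to0$ as $L\to\infty$ uniformly along the sequence, then $\delta^*\to0$ if and only if $X\to0$.*

Part i follows from theorems 1 and 4. Part ii follows from theorems 3 and 4, because $X-X_L\le2\mathcal E(L)$ by equation 2.1. In particular, at fixed load, a memory that stores binary targets exactly in binary synapses cannot be both distributed and orthogonal.

Finally, we replace optimal relearning by the delta rule. At a given $t$, regard $p$ as the output of a network with weights $y$, and make the update

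$$y\mapsto y+\eta\sum_{i\in A_2}(d_i-p_i)\nabla p_i.$$

Let $\rho(t)$ be the expected rate, at $\eta=0$, at which this update reduces the error per association in $A_1$. Put $\rho^*=\sup_t\int_t^\infty\rho(s)\,ds$.

**Theorem 5.** *If storage is exact, then theorems 1 to 3 hold with $\rho^*$ in place of $\delta^*$.*

## 4 Discussion

Theorems 1 to 4 establish the proposal of Stone and Jupp (2007) for optimal relearning with binary synapses, and they identify its only exception for real-valued synapses. The binary case is of physiological interest, because plasticity at some hippocampal synapses appears to be all-or-none (Petersen, Malenka, Nicoll, & Hopfield, 1998). The corollary also supports the experimental use of FLL. Within the model, a purely behavioral quantity reveals whether synapses are shared, without any knowledge of the circuit.

The closest general results that we know come from coding theory. Codes near capacity must have abrupt error curves (see Reeves & Pfister, 2019), and there are trade-offs between the errors of a code at two noise levels (Roozbehani & Polyanskiy, 2019). These results do not relate dependence between errors to the sharing of code symbols. The failure of cancellation in section 1.1 has a linear analog in the erasure Welch bound of Haikin, Zamir, and Gavish (2018). The contrast between gaussian and binary weights recalls the Darmois–Skitovich theorem.

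Our proofs use three established tools. The first is the reduction of correlations by conditioning on a random subset (Montanari, 2008; Raghavendra & Tan, 2012). The second is the covariance calculus of stochastic localization (Eldan, 2020; El Alaoui & Montanari, 2022). The third is the relation between information and estimation error (Guo, Shamai, & Verdú, 2005). The main new steps are lemmas 2 and 3.

The results have several limits. They guarantee FLL at some level of forgetting, and not at every level. This is unavoidable, since an error-correcting memory may have lost almost nothing at a given level. The constant $c$ is small, and the exponents have not been optimized. We do not know whether the factor $\alpha^2$ in theorem 1 can be removed. Theorem 5 concerns only the start of relearning, with the optimal readout. Running the delta rule to completion can be harmful, as Stone and Jupp (2008) showed for decaying weights.

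*Relation to Task Generalization.* If the targets are dependent, then $\delta(t)$ includes ordinary generalization from $A_2$ to $A_1$. However, none of the theorems requires such dependence. If the targets are independent, then $\delta(0)=0$, so that learning $A_2$ without the faded weights is of no help with $A_1$. In that case, all of the recovery guaranteed above comes from information that survived in the weights and that even optimal recall could not use before relearning.

## Appendix A: Lower Bounds on Free-Lunch Learning

We first show that little FLL implies weakly correlated errors, and then that it implies slowly changing influences. We then show that slowly changing influences, together with sharing or crosstalk, force the errors to be correlated.

**A.1 Notation and Standard Identities.** For matrices, $\langle M,N\rangle=\mathrm{tr}(M^TN)$, the corresponding norm is $\|\cdot\|$, and the operator norm is $\|\cdot\|_{op}$. We write $\preceq$ for the positive semidefinite order. Constants implied by $\lesssim$ and $O(\cdot)$ are absolute. Put

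$$\gamma=k\delta^*/n_2,\qquad x=\gamma/\alpha=n\delta^*/n_2,$$

so that $\delta^*\le\gamma\le x$. Theorems 1 to 3 are lower bounds on $x$, and we may assume $x\le1$.

Let $\mathcal F_t$ be generated by the path $y$ up to time $t$. The conditional distribution of $(d,w)$ given $\mathcal F_t$ has density proportional to $\exp(y(t)\cdot w-t\|w\|^2/2)$ with respect to its prior distribution. Hence it depends only on $y(t)$, and $R=\mathrm{cov}(d,w\mid\mathcal F_t)$. Let $r_j$ be the $j$th column of $R$, and put

$$m=\mathrm E[w\mid\mathcal F_t],\qquad C=\mathrm{cov}(d\mid\mathcal F_t),\qquad Q=\mathrm{cov}(w\mid\mathcal F_t).$$

We use the standard filtering equation (Liptser & Shiryaev, 2001, chap. 8). It states that $W(t)=y(t)-\int_0^tm\,ds$ is a Brownian motion and that, for bounded $g=g(d,w)$,

$$\mathrm E[g\mid\mathcal F_t]=\mathrm Eg+\int_0^t\mathrm{cov}(g,w\mid\mathcal F_s)\,dW(s).$$

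Itô's formula then gives, for $a<b$,

$$\mathrm E\|p(b)-p(a)\|^2=\mathrm E\|p(b)\|^2-\mathrm E\|p(a)\|^2=\int_a^b\mathrm E\|R\|^2dt\le k, \tag{A.1}$$

$$C(t)+\int_0^tRR^Tds\ \text{ is a martingale}, \tag{A.2}$$

$$\int_a^\infty\mathrm E\|Q\|^2dt\le\mathrm E\,\mathrm{tr}\,Q(a)\le n. \tag{A.3}$$

Given an independent random subset $S$ of the associations, a hat denotes further conditioning on $(S,d_S)$. Equations A.1 to A.3 also hold for $\hat p,\hat R,\hat C,\hat Q$. Let $J$ be the projection onto the coordinates outside $S$, so that $J\hat R=\hat R$.

**A.2 Correlations Between Errors.**

**Lemma 1.** *(a) There is an independent random set $S$, omitting each association with probability at least $1/2$, such that for all $t$,*

$$\mathrm E\|\hat C^\circ\|^2\le2k\gamma,\qquad \mathrm E\|J(\hat p-p)\|^2\le k\gamma.$$

*(b) For each $t$, there is a random variable $\Gamma\ge0$ with $\mathrm E\Gamma\le k\gamma$ such that, simultaneously for all symmetric $T$ with zero diagonal,*

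$$|\langle T,C(t)\rangle|\le2\|T\|\sqrt\Gamma+\|T\|_{op}\Gamma.$$

*Proof.* Let $\delta_\ell$ be the FLL per association at time $t$ when $\ell$ associations are relearned. Then

$$\delta_\ell=\mathrm E\big(\mathrm E[d_i\mid y,d_S]-p_i\big)^2,$$

where $S$ is a uniform set of size $\ell$ and $i$ is uniform outside it. Add a further random index $i'\ne i$ to $S$. Orthogonality of martingale increments, the Cauchy–Schwarz inequality, and $|d_{i'}|\le1$ give

$$\delta_{\ell+1}-\delta_\ell=\mathrm E\big(\mathrm E[d_i\mid y,d_S,d_{i'}]-\mathrm E[d_i\mid y,d_S]\big)^2\ge\mathrm E\hat C_{ii'}^2\ge\mathrm E\|\hat C^\circ\|^2/k^2.$$

In particular, $\delta_\ell$ is nondecreasing. Take $\ell$ uniform on $\{0,\dots,\lceil n_2/2\rceil-1\}$, so that $|S|\le k/2$. The increments telescope, giving $\mathrm E\|\hat C^\circ\|^2\le2k^2\delta^*/n_2=2k\gamma$. Also, $\mathrm E\|J(\hat p-p)\|^2\le k\delta^*\le k\gamma$. This proves part a.

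For part b, condition on $y(t)$, and choose a uniform sequence $I=(i_0,\dots,i_{n_2})$ of distinct indices. On $I$, write $d-p=a+b$, where

$$b_{i_\ell}=\mathrm E[d_{i_\ell}\mid y,d_{i_0},\dots,d_{i_{\ell-1}}]-p_{i_\ell}.$$

Given $y$ and $I$, the coordinates of $a$ are martingale differences with variances at most 1. Let $T_I$ and $C_I$ be the principal submatrices on $I$. Then $a^TT_Ia$ has mean zero, and $\|T_Ia\|^2$ has mean at most $\|T_I\|^2$. Hence

$$|\langle T_I,C_I\rangle|\le2\|T_I\|\,\mathrm E[\|b\|^2\mid y,I]^{1/2}+\|T\|_{op}\,\mathrm E[\|b\|^2\mid y,I].$$

Each off-diagonal entry is retained with probability $\pi=n_2(n_2+1)/(k(k-1))$. Averaging over $I$ and applying Cauchy–Schwarz gives part b, with $\Gamma=\mathrm E[\|b\|^2\mid y]/\pi$. Indeed, $\mathrm E\Gamma=\pi^{-1}\sum_{\ell=1}^{n_2}\delta_\ell\le k\gamma$. ∎

Since $\mathrm E\|J\hat p\|^2-\mathrm E\|Jp\|^2=\mathrm E\|J(\hat p-p)\|^2$ lies in $[0,k\gamma]$, equation A.1 implies

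$$\int_a^b\mathrm E\|JR\|^2dt\le\int_a^b\mathrm E\|\hat R\|^2dt+k\gamma. \tag{A.4}$$

**A.3 Influences Change Slowly.** For a scalar process $g$, put

$$\mathrm{Av}\,g=\frac1k\int_0^\infty e^{-t/L}\,\mathrm Eg(t)\,dt.$$

Square-integrable $k\times n$ matrix processes, not necessarily adapted, form a Hilbert space with inner product $(Z,Z')_L=\mathrm{Av}\langle Z,Z'\rangle$ and norm $\|\cdot\|_L$. Equation A.1 gives $\|R\|_L,\|\hat R\|_L\le1$. The shift

$$K_\tau Z(t)=e^{-\tau/(2L)}Z(t+\tau)$$

is a contraction on this space, and so is its adjoint $K_\tau^*$. Put $\sigma(\tau)=\|K_\tau R-R\|_L$.

**Lemma 2.** *For every memory and $0<\tau\le1$,*

$$\sigma(\tau)\lesssim(\tau/\alpha)^{1/6}+(Lx/\tau)^{1/4}.$$

*Proof.* Take $S$ from lemma 1, and fix $\lambda>0$. Let $\Pi$ be the spectral projection of $\hat Q(t)$ for eigenvalues at most $\lambda$, and put $G=\hat R\Pi$.

We first show that $G$ is close to $\hat R$. Put $Q_+=\hat Q(I-\Pi)$ and $V=\hat RQ_+^{-1/2}$, using the pseudoinverse. The matrix $VV^T$ is the conditional covariance of the linear regression of $d$ on $(I-\Pi)w$. Therefore $VV^T\preceq\hat C\preceq I+\hat C^\circ$. The trace of a product of two positive semidefinite matrices is at most the sum of the products of their ordered eigenvalues. It follows that

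$$\|\hat R-G\|^2=\mathrm{tr}(V^TVQ_+)\le\mathrm{tr}\,Q_++\|\hat C^\circ\|\,\|\hat Q\|. \tag{A.5}$$

Since $\mathrm{tr}\,Q_+\le\|\hat Q\|^2/\lambda$, equation A.3 and lemma 1a give

$$\|\hat R-G\|_L^2\le\frac1{\alpha\lambda}+\sqrt{2Lx}. \tag{A.6}$$

Next we compare $G=G(t)$ with the influences at time $t+\tau$. The increment $\beta=B(t+\tau)-B(t)$ is independent of $(S,d,w,\mathcal F_t)$. Gaussian integration by parts gives

$$\mathrm E[\hat p(t+\tau)\cdot G\beta]=\tau\mathrm E\langle\hat R(t+\tau),G\rangle,\qquad \mathrm E[p(t+\tau)\cdot G\beta]=\tau\mathrm E\langle JR(t+\tau),G\rangle, \tag{A.7}$$

where we have used $G=JG$. By lemma 1a, the two left-hand sides differ by at most $(k\gamma\tau\,\mathrm E\|G\|^2)^{1/2}$.

Put $u=G(w-\hat m(t))$. Then $\mathrm E\|u\|^2\le\lambda\mathrm E\|G\|^2$ and $\mathrm E[\hat p(t)\cdot u]=0$. The vector

$$G\beta+\tau u=G\big(y(t+\tau)-y(t)-\tau\hat m(t)\big)$$

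is determined by $S$, $d_S$, and $\mathcal F_{t+\tau}$. Consequently,

$$\mathrm E[\hat p(t+\tau)\cdot(G\beta+\tau u)]=\mathrm E[d\cdot(G\beta+\tau u)]=\tau\mathrm E\langle\hat R(t),G\rangle=\tau\mathrm E\|G\|^2.$$

Together with equation A.7, this gives

$$\mathrm E\langle\hat R(t+\tau),G\rangle=\mathrm E\|G\|^2-\mathrm E\big[(\hat p(t+\tau)-\hat p(t))\cdot u\big].$$

By equation A.1, $\mathrm{Av}\|\hat p(t+\tau)-\hat p(t)\|^2\le\tau$. Also, $\|G\|_L\le1$ and $e^{-\tau/(2L)}\ge1-\tau/2$. Thus, for both $Z=\hat R$ and $Z=JR$,

$$(K_\tau Z,G)_L\ge\|G\|_L^2-\kappa,\qquad \kappa=\tau/2+\sqrt{\tau\lambda}+\sqrt{L\gamma/\tau}. \tag{A.8}$$

Now take $a=0$ in equation A.4, and average over $b$ exponentially distributed with mean $L$. This gives $\|JR\|_L^2\le\|\hat R\|_L^2+\gamma$. Both choices of $Z$ therefore satisfy

$$\|Z\|_L^2\le\|G\|_L^2+\|\hat R-G\|_L^2+\gamma.$$

Put $\omega^2=\|\hat R-G\|_L^2+\gamma+2\kappa$. Expanding squares and using equation A.8, we obtain

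$$\|K_\tau Z-G\|_L\le\omega,\qquad\|Z-K_\tau^*G\|_L\le\omega.$$

Hence consecutive members of the list

$$K_\tau JR,\quad G,\quad\hat R,\quad K_\tau^*G,\quad JR$$

are within $\omega$ of each other. Since $J$ is independent of $R$ and retains each row with probability at least $1/2$, we have $\sigma(\tau)^2\le32\omega^2$. Taking $\lambda=(\alpha^2\tau)^{-1/3}$ in equations A.6 and A.8 completes the proof. ∎

**A.4 Shared Binary Synapses Produce Correlated Errors.**

**Lemma 3.** *For binary synapses and $0<\tau\le1$,*

$$D_L\lesssim\sigma(\tau)+\sqrt\tau+L\sqrt x/\tau.$$

The proof has three parts. A prime denotes evaluation at time $t+\tau$, and $\sigma=\sigma(\tau)$.

*A.4.1 Test Matrices.* Put $U(t)=\mathrm E[K_\tau R(t)\mid w,\mathcal F_t]$. By orthogonal projection, $U$ is within $\sigma$ of both $R$ and $K_\tau R$ in $\|\cdot\|_L$. Integration by parts gives

$$\mathrm{cov}(p',\beta\mid w,\mathcal F_t)=\tau\mathrm E[R'\mid w,\mathcal F_t].$$

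Regressing $p'$ on $\beta$ therefore shows that $\tau UU^T\preceq\mathrm{cov}(p'\mid w,\mathcal F_t)$. Hence

$$\tau\mathrm E[UU^T\mid\mathcal F_t]\preceq\mathrm{cov}(p'\mid\mathcal F_t)\preceq C(t). \tag{A.9}$$

Let $P$ be the spectral projection of $C(t)$ for eigenvalues greater than 4, and let $h$ be its rank. We have $\|P^\circ\|^2\le h$ and $\|P^\circ\|_{op}\le1$, so lemma 1b gives

$$\langle P,C\rangle\le h+2\sqrt{h\Gamma}+\Gamma\le2h+2\Gamma\le\tfrac12\langle P,C\rangle+2\Gamma.$$

Thus $\langle P,C\rangle\le4\Gamma$. By equation A.9, the process $F=(I-P)U$ is within

$$\varepsilon=\sigma+2\sqrt{L\gamma/\tau}$$

of both $R$ and $K_\tau R$. Also, $\|F\|_L\le1$.

Let $f_j$ be the columns of $F$. For a parameter $\mu>0$, put

$$M_j=\mathrm E[f_jf_j^T\mid\mathcal F_t],\qquad N_j=\frac{M_j^\circ}{\max(\|M_j^\circ\|,\mu)}.$$

Then

$$\sum_jM_j\preceq\frac4\tau I,\qquad\|N_j\|\le1,\qquad\|M_j^\circ\|\le\langle N_j,M_j\rangle+\mu. \tag{A.10}$$

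For any vectors $a$ and $b$,

$$\|(aa^T)^\circ\|\ge\|a\|^2-\max_ia_i^2,\qquad\|aa^T-bb^T\|\le\|a-b\|(\|a\|+\|b\|).$$

Put $\Psi=\mathrm{Av}\sum_jr_j'^TN_jr_j'$. Using the first inequality once and the second twice, with Cauchy–Schwarz, gives

$$
\begin{aligned}
D_L/e&\le\mathrm{Av}\sum_j\|(r_jr_j^T)^\circ\|\le\mathrm{Av}\sum_j\|M_j^\circ\|+2\varepsilon\\
&\le\mathrm{Av}\sum_jf_j^TN_jf_j+L\mu/\alpha+2\varepsilon\le|\Psi|+L\mu/\alpha+4\varepsilon.
\end{aligned} \tag{A.11}
$$

*A.4.2 The Reliability of a Synapse.* Put $z=y(t+\tau)-y(t)$. Because $w_j=\pm1$, we have $|z_j|=|\tau+w_j\beta_j|$. This variable is independent of $d$, $w$, $\mathcal F_t$, and the other coordinates of $z$, taken jointly. Let $\xi_j=1$ if $|z_j|$ exceeds its median, and $\xi_j=-1$ otherwise.

Let $\mathcal A_j$ be generated by $\mathcal F_t$ and the $z_l$ with $l\ne j$. Put

$$\bar m=\mathrm E[w_j\mid\mathcal A_j],\qquad\bar r=\mathrm{cov}(d,w_j\mid\mathcal A_j),\qquad\theta=\tanh z_j.$$

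The likelihood of $z_j$ is proportional to $1+\theta w_j$. Bayes' rule and differentiation in $z_j$ give

$$p'=\mathrm E[d\mid\mathcal A_j]+\frac{\theta}{1+\bar m\theta}\,\bar r,\qquad r_j'=\frac{1-\theta^2}{(1+\bar m\theta)^2}\,\bar r. \tag{A.12}$$

Given $\mathcal A_j$ and $|z_j|$, we have $\theta=\pm|\theta|$ with probabilities $(1\pm\bar m|\theta|)/2$. The law of total covariance therefore yields

$$\mathrm E[C'\mid\mathcal A_j,|z_j|]=\mathrm{cov}(d\mid\mathcal A_j)-\frac{\theta^2}{1-\bar m^2\theta^2}\,\bar r\bar r^T. \tag{A.13}$$

The fraction in equation A.13 lies between $\tanh^2z_j$ and $\sinh^2z_j$. Its mean absolute difference from $z_j^2$ is therefore $O(\tau^2)$, uniformly in $\bar m$. Put $c_\tau=\mathrm E[\xi_jz_j^2]/\tau$. This is the mean absolute deviation, about its median, of the square of an $N(\sqrt\tau,1)$ variable. By continuity, it is bounded above and away from zero for $0\le\tau\le1$.

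The fraction multiplying $\bar r$ in the formula for $r_j'$ lies between $e^{-2|z_j|}$ and $e^{2|z_j|}$. Hence $\bar r\bar r^T=(1+O(\sqrt\tau))\,\mathrm E[r_j'r_j'^T\mid\mathcal A_j]$. Multiplying equation A.13 by $\xi_j$ and averaging now gives

$$\mathrm E[\xi_jC'\mid\mathcal A_j]=-\tau\big(c_\tau+O(\sqrt\tau)\big)\,\mathrm E[r_j'r_j'^T\mid\mathcal A_j], \tag{A.14}$$

where the error term is a scalar.

*A.4.3 Completion of the Proof.* Put $T=\sum_j\xi_jN_j$. The $\xi_j$ are independent uniform signs, independent of $\mathcal F_t$, so $\mathrm E\|T\|^2\le n$. By equation A.10, the matrix

$$\sum_j\xi_jM_j/\max(\|M_j^\circ\|,\mu)$$

has operator norm at most $4/(\tau\mu)$. Removing its diagonal gives $T$, so $\|T\|_{op}\le8/(\tau\mu)$. Lemma 1b, at time $t+\tau$, gives

$$|\mathrm E\langle T,C'\rangle|\le2k\sqrt x+\frac{8k\gamma}{\tau\mu}.$$

Each $N_j$ is $\mathcal A_j$-measurable. Equation A.14 and $\mathrm{Av}\|R'\|^2\le1$ therefore give

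$$\mathrm{Av}\langle T,C'\rangle=-\tau c_\tau\Psi+O(\tau^{3/2}).$$

It follows that

$$|\Psi|\lesssim\sqrt\tau+\frac{L\sqrt x}{\tau}+\frac{L\gamma}{\tau^2\mu}.$$

Substitute this into equation A.11 and take $\mu=\alpha\sqrt x/\tau$, or let $\mu\to0$ if $x=0$. Since $\sqrt{L\gamma/\tau}\le L\sqrt x/\tau$, lemma 3 follows. ∎

**A.5 Proof of Theorem 1.** Lemmas 2 and 3 give

$$D_L\lesssim(\tau/\alpha)^{1/6}+(Lx/\tau)^{1/4}+L\sqrt x/\tau.$$

If $D_L>0$, take $\tau=c_0\alpha D_L^6$, with $c_0$ a sufficiently small absolute constant. The first term is then absorbed into the left-hand side. Hence

$$x\gtrsim\min\left(\alpha D_L^{10}/L,\ \alpha^2D_L^{14}/L^2\right)=\alpha^2D_L^{14}/L^2,$$

which is equation 3.1.

It remains to compare $D_L$ with $D$. Estimating $w_j$ by the sign of $y_j(t)$ shows that $\mathrm E\,\mathrm{tr}\,\hat Q(t)\le2ne^{-t/2}$. Since $\hat R$ vanishes on the kernel of $\hat Q$, equation A.5 with $\lambda=0$ gives

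$$\|\hat R\|^2\le\mathrm{tr}\,\hat Q+\|\hat C^\circ\|\,\|\hat Q\|.$$

Apply Cauchy–Schwarz, lemma 1a, and equation A.3 on each interval $[L+l,L+l+1]$. This gives

$$\int_L^\infty\mathrm E\|\hat R\|^2dt\le4ne^{-L/2}+\sqrt{2k\gamma}\sum_{l\ge0}\big(2ne^{-(L+l)/2}\big)^{1/2}\lesssim ne^{-L/2}+k\sqrt x.$$

By equation A.4 and $\mathrm E\|R\|^2\le2\mathrm E\|JR\|^2$,

$$D-D_L\lesssim e^{-L/2}/\alpha+\sqrt x.$$

Let $L$ be a sufficiently large absolute multiple of $\log(2/(\alpha D))$. Then either $x\gtrsim D^2$, or $D_L\ge D/2$ and equation 3.1 applies. Both alternatives imply equation 3.2. ∎

**A.6 Proof of Theorem 2.** Independent weights remain independent given $\mathcal F_t$. Hence $p=f(m)$, where $f$ is the multilinear extension of $\mathrm E[d\mid w]$, and

$$r_j=v_j\,\partial_jf(m),\qquad v_j=1-m_j^2.$$

Given $\mathcal F_t$, the variables $m_l'$ are independent with means $m_l$. Since $\partial_jf$ is multilinear and does not involve coordinate $j$,

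$$\mathrm E[r_j'\mid\mathcal F_t]=\mathrm E[v_j'\mid\mathcal F_t]\,\partial_jf(m).$$

Equation A.13, with $w_j$ in place of $d$, gives

$$\mathrm E[v_j'\mid\mathcal F_t]=v_j-v_j^2\,\mathrm E\Big[\frac{\theta^2}{1-m_j^2\theta^2}\,\Big|\,\mathcal F_t\Big]\ge v_j(1-\mathrm Ez_j^2)\ge v_j(1-2\tau).$$

For $\tau\le1/2$, it follows that $(K_\tau R,R)_L\ge(1-5\tau/2)\|R\|_L^2$, and so $\sigma(\tau)^2\le5\tau$. Lemma 3 now gives $D_L\lesssim\sqrt\tau+L\sqrt x/\tau$. Taking $\tau=c_0D_L^2$ yields $x\gtrsim D_L^6/L^2$. ∎

**A.7 Proof of Theorem 3.** Obtain $N(t)$ from $(RR^T)^\circ$ by replacing each eigenvalue with its sign and then setting the diagonal to zero. Then

$$\langle N,RR^T\rangle=\|(RR^T)^\circ\|_1,\qquad\|N\|^2\le k,\qquad\|N\|_{op}\le2.$$

Let $\tau\le1/2$. By equation A.2, lemma 1b, and $\gamma\le1$,

$$\int_\tau^{2\tau}\mathrm E\langle N(t),(RR^T)(t+s)\rangle\,ds=\mathrm E\langle N(t),C(t+\tau)-C(t+2\tau)\rangle\le8k\sqrt\gamma.$$

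Hence some $s\in[\tau,2\tau]$ satisfies $(K_sR,NK_sR)_L\le8L\sqrt\gamma/\tau$. It follows that

$$X_L/e\le(R,NR)_L\le4\sigma(s)+8L\sqrt\gamma/\tau.$$

Lemma 2 gives

$$X_L\lesssim(\tau/\alpha)^{1/6}+(Lx/\tau)^{1/4}+L\sqrt{\alpha x}/\tau.$$

Taking $\tau=c_0\alpha X_L^6$ yields $x\gtrsim\alpha X_L^{14}/L^2$. ∎

## Appendix B: An Upper Bound on Free-Lunch Learning

We prove theorem 4. Write $R=R_0+R_1$, where $R_0$ retains one entry of largest magnitude from each column. Then $R_0R_0^T$ is diagonal, so

$$\|(RR^T)^\circ\|_1\le2\|RR^T-R_0R_0^T\|_1\le4\|R_1\|\,\|R\|.$$

Cauchy–Schwarz and equation A.1 give $X_L\le4\sqrt{D_L}$.

Now suppose that the targets are binary. Let $H$ denote entropy in nats, and put

$$\Phi(t)=\sum_iH(d_i\mid y(t))-H(d\mid y(t)).$$

Expand $H(d\mid y(t))$ by the chain rule in a uniformly random order, and apply Pinsker's inequality to each resulting mutual information. This gives

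$$2\Phi(t)\ge\sum_{\ell=0}^{k-1}\delta_\ell\ge n_1\delta(t). \tag{B.1}$$

Guo et al. (2005) proved that $\frac{d}{dt}I(w;y(t))=\frac12\mathrm E\|w-m(t)\|^2$. Apply this identity with and without conditioning on a subvector $d_S$, and subtract. The result is

$$-\frac d{dt}H(d_S\mid y(t))=\tfrac12\mathrm E\big\|\mathrm E[w\mid y,d_S]-m\big\|^2. \tag{B.2}$$

Put $q_i=(RR^T)_{ii}$. For $S=\{i\}$, the squared norm in equation B.2 has conditional mean $q_i/C_{ii}$, because $d_i$ is binary. (Constant targets contribute zero and are omitted.) For the full set, comparison with the linear predictor $R^T(C+\varepsilon I)^{-1}(d-p)$ shows that the conditional mean is at least

$$\langle(C+\varepsilon I)^{-1},RR^T\rangle\ge\sum_i\frac{q_i}{C_{ii}+\varepsilon}-\frac{\|(RR^T)^\circ\|_1}{\varepsilon},$$

for any $\varepsilon>0$. Since $1/v-1/(v+\varepsilon)\le\sqrt\varepsilon/(2v^{3/2})$ for $v>0$, we obtain

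$$-\frac{d\Phi}{dt}\le\frac{\sqrt\varepsilon}{4}\sum_i\mathrm E\frac{q_i}{C_{ii}^{3/2}}+\frac{\mathrm E\|(RR^T)^\circ\|_1}{2\varepsilon}.$$

Here $C_{ii}=1-p_i^2$, and $p_i$ is a martingale with quadratic variation $\int q_i\,dt$. Apply Itô's formula to $\sqrt{1-p_i^2}$, stopping away from $\pm1$ and then passing to the limit. This gives $\mathrm E\int_0^\infty q_iC_{ii}^{-3/2}dt\le2$. Thus, for $t\le L$,

$$\Phi(t)\le\Phi(L)+\frac{k\sqrt\varepsilon}{2}+\frac{kX_L}{2\varepsilon}.$$

The entropy of a $\pm1$ variable is at most its standard deviation, so $\Phi(L)\le k\,\mathcal E(L)^{1/2}$. Take $\varepsilon=X_L^{2/3}$, or let $\varepsilon\to0$ if $X_L=0$. Equation B.1 then bounds $\delta(t)$ as in equation 3.5 for $t\le L$. For $t>L$, we have $\delta(t)\le\mathcal E(t)\le\mathcal E(L)^{1/2}$.

If storage is exact, then $\mathcal E(L)\to0$ as $L\to\infty$, by martingale convergence and $y(L)/L\to w$. This gives the last assertion. ∎

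## Appendix C: Behavior of the Delta Rule

We prove theorem 5. Differentiating the error on $A_1$ at $\eta=0$ and averaging over the random split gives

$$\rho(t)=\frac2{n_1}\mathrm E\sum_{i\in A_1,\ i'\in A_2}(d_i-p_i)(d_{i'}-p_{i'})(RR^T)_{ii'}=\frac{2n_2}{k(k-1)}\mathrm E\langle C^\circ,RR^T\rangle.$$

This is integrable in $t$, by equation A.1. Equation A.2 and Itô's formula give, for $t<b$,

$$\mathrm E\|C^\circ(b)\|^2\ge\mathrm E\|C^\circ(t)\|^2-2\int_t^b\mathrm E\langle C^\circ,RR^T\rangle\,ds.$$

With exact storage, the left-hand side tends to zero as $b\to\infty$. Therefore

$$\mathrm E\|C^\circ(t)\|^2\le k^2\rho^*/n_2\qquad\text{for all }t.$$

Both conclusions of lemma 1 now hold with $\gamma=k\rho^*/n_2$, $S=\emptyset$, and $\Gamma=\|C^\circ\|^2$. The proofs of theorems 1 to 3 use $\delta^*$ only through lemma 1, so they apply with $\rho^*$ in its place. ∎
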